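# A conditional exponential separation of open from closed vehicle routing in three dimensions

Claude

*Autonomous unpublished manuscript*

In *open* vehicle routing, each route stops at its last customer. We compare the worst-case difficulty of the open and closed problems when vehicle capacities do not bind. With $n$ customers in three-dimensional Euclidean space, the closed problem can be solved in time $2^{O(n^{2/3}\log^2 n)}$, whatever the number of vehicles. We show that the open problem has no $2^{O(n^{1-\varepsilon})}$ algorithm for any $\varepsilon>0$, unless 3-SAT has an algorithm of that kind. The hard instances have a large fleet and widely varying distances, and they are not planar. We give subexponential algorithms for small fleets, for the plane, and for a free fleet with polynomially bounded distance ratios. We also show that open routing on undirected networks is W[1]-hard in the treewidth, whereas closed routing is fixed-parameter tractable.

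**Keywords:** vehicle routing; exact algorithms; computational complexity; geometric separators

## Introduction

A firm that hires its vehicles often pays nothing for their journey home. This leads to *open* vehicle routing problems, in which the routes are paths from the depot (Schrage, 1981; Sariklis and Powell, 2000). Letchford *et al* (2007) gave the first exact algorithm for the capacitated open problem (COVRP), and one of their aims was to compare its difficulty with that of the closed problem (CVRP). Their evidence pointed both ways. They showed that the open problem is equivalent to a *partially asymmetric* problem, in which the costs to and from the depot may differ, and that its formulation needs additional inequalities. In their experiments, however, open instances were usually somewhat easier than closed ones.

For general costs, the best-known exact methods treat the two problems alike. Without capacities, the dynamic program of Held and Karp (1962) solves both in time $2^n n^{O(1)}$, and the recent algorithm of Mai (2026) for the capacitated case also covers both.

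Much more is known about structured costs, but it concerns closed tours. The travelling salesman problem (TSP) in $\mathbb R^d$ has subexponential algorithms (Hwang *et al*, 1993; Smith and Wormald, 1998), and de Berg *et al* (2023) solve it in time $2^{O(n^{1-1/d})}$ for arbitrary point sets. Uncapacitated closed routing on an undirected network is fixed-parameter tractable in the treewidth (Döring *et al*, 2025). Hardness for this parameter is known when some edges are *directed* (Gutin *et al*, 2016; Blažej *et al*, 2025). We know of no earlier result that separates open from closed routing in either setting.

In this paper, we show that both kinds of tractability are lost when the return trips are dropped. The problems are defined as follows. There is a depot $0$ and a set $V_c$ of $n$ customers, with symmetric costs $c_{ij}$ between customers. A *solution* partitions $V_c$ into non-empty sequences, called routes. The route $(v_1,\ldots,v_k)$ costs
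$$c_{0v_1}+c_{v_1v_2}+\cdots+c_{v_{k-1}v_k}+c_{v_k0}.$$
The problem is *open* if $c_{i0}=0$ for all $i$, *closed* if $c_{i0}=c_{0i}$ for all $i$, and *partially asymmetric* in general. The fleet is either *fixed*, with exactly $K$ routes, or *free*. There are no capacity constraints, which amounts to taking unit demands and capacity $Q=n$.

An instance is *in $\mathbb R^d$* if the depot and customers are distinct points of $\mathbb R^d$ and travel costs are Euclidean distances. The dimension $d\geqslant2$ is a constant. Since distances may be irrational, *solving* an instance means finding a solution within a prescribed additive error $2^{-b}$ of the optimum. Running times omit factors polynomial in $b$ and the input length.

Our main result is a reduction from 3-SAT with $m$ clauses to the open problem in $\mathbb R^3$ with only $O(m\log m)$ customers. We draw its consequences under the *Satisfiability Hypothesis* of Stearns and Hunt (1990), in the following form: for no $\varepsilon>0$ can 3-SAT be decided in time $2^{O(m^{1-\varepsilon})}$. This is a weaker assumption than the exponential time hypothesis (Impagliazzo *et al*, 2001). It follows that geometry cannot reduce the exponent $n$ of dynamic programming to $n^{1-\varepsilon}$ for open routes in $\mathbb R^3$, although it reduces it to about $n^{2/3}$ for closed routes on the same points.

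We complement this with the algorithms in Table 1. Here $\Delta$ is the ratio of the largest to the smallest distance from the depot to a customer.

**Table 1** Uncapacitated problems in $\mathbb R^d$ that we solve in time $2^{O(\sigma\log^2 n)}$

| *Problem* | $\sigma$ |
|---|---|
| Closed, any fleet | $n^{1-1/d}$ |
| Open, $d=2$, any fleet | $n^{1/2}$ |
| Open, free fleet | $n^{1-1/d}(1+\log\Delta)^{1/d}$ |
| Open, $K$ vehicles | $n^{1-1/d}+K$ |

Under the hypothesis, the term $K$ in the last row cannot be replaced by $K^{1-\varepsilon}$ when $d\geqslant3$. Our lower bounds carry over to the COVRP, but our algorithms do not handle binding capacities.

The next section proves the lower bounds, first for $\mathbb R^3$ and then for networks. The section after it presents the algorithms, and the last one contains concluding remarks. The distance estimates behind the main reduction are in Appendix A.

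## Lower bounds

### Switch systems

Both reductions pass through the following problem.

**Definition 1** A *switch system* consists of $g$ *switches* and a set of *targets*. Target $j$ has a non-negative integer multiplicity $\mu_j$, and $\sum_j\mu_j=2g$. Each switch has four *ports* $p_1,p_2,p_3,p_4$, and each port is assigned to a target. A *setting* selects either $\{p_1,p_2\}$ or $\{p_3,p_4\}$ in every switch. It is *exact* if each target $j$ has precisely $\mu_j$ selected ports.

**Lemma 1** *Consider a system of equations, each stating that a sum of 0–1 variables, with repetitions allowed, equals an integer between zero and its number of terms. Suppose that there are $g$ terms in all. One can construct in polynomial time a switch system with $g$ switches and at most $3g$ targets that has an exact setting if and only if the equations have a solution.*

**Proof** An equation with $k$ terms and right-hand side $a$ gets two targets $E$ and $\bar E$, with multiplicities $a$ and $k-a$. A variable with $l$ occurrences gets a ring of targets $r_1,\ldots,r_l$, each of multiplicity one, with indices taken modulo $l$. The multiplicities sum to $2g$.

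The $i$th occurrence of a variable gets a switch. Its ports $p_1,p_2,p_3,p_4$ are assigned to $r_i,E,r_{i+1},\bar E$, respectively, where $E$ and $\bar E$ belong to the equation containing the occurrence.

Put $\xi_i=1$ if this switch selects $\{p_1,p_2\}$, and $\xi_i=0$ otherwise. Then $r_{i+1}$ has $\xi_{i+1}+1-\xi_i$ selected ports. So the ring has the right counts precisely when all the $\xi_i$ are equal. Given this for every ring, $E$ and $\bar E$ have the right counts precisely when their equation holds. □

Now take a 3-SAT formula with $m$ clauses, and regard each literal as a 0–1 variable. Write $x+\bar x=1$ for each Boolean variable. For each clause write $\ell_1+\ell_2+\ell_3+u+v=3$, where $u$ and $v$ are new variables. Lemma 1 gives a switch system with $5m\leqslant g\leqslant11m$ and all $\mu_j\leqslant3$. It has an exact setting if and only if the formula is satisfiable.

We fix this system for the next three subsections. By repeating clauses, we may assume that $g$ exceeds any absolute constant. The constants in our $O(\cdot)$ estimates for this construction are absolute.

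### The core

We first realize the switch system in space, supposing that $2g$ vehicles have to pass through it in the direction of the $z$-axis. Put
$$K=2g,\qquad X=8K^2,\qquad h=X^{-2},\qquad L=X^6,\qquad \eta=h/L^2 .$$
The depot is at $(0,0,-2L)$.

Number the targets $1,2,\ldots$ and put $y_j=(4K+1)j$. Target $j$ gets $\mu_j$ customers, called its *collectors*, at distinct points $(0,y,0)$ with $y\in\{y_j-1,y_j,y_j+1\}$.

Number the switches $0,\ldots,g-1$. Switch $i$ gets six customers
$$o_1,\ p_1,\ p_2,\ p_3,\ p_4,\ o_2,$$
whose *positions* are $10i$ plus $0,1,3,4,6,7$, respectively. We call $o_1$ and $o_2$ *gates*, and identify the other four customers with the ports. A customer with position $x$ is first placed at
$$\bigl(L\sin(x/L),\,0,\,-L\cos(x/L)\bigr).$$
Each port is then moved a distance $h$ straight towards $(0,y_j,0)$, where $j$ is its target.

These $4K$ customers form the *core*. All the positions $x$ and all the values $y$ lie in $[0,X]$.

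Before the ports are moved, the switches lie on a circle and the collectors lie on its axis. This configuration is familiar in computational geometry, because all points of the circle are equally far from any given point of the axis. The small displacement gives each port a preference for its own target. Thus any wiring of ports to targets is obtained without placing customers along the wires.

**Definition 2** A *core solution* partitions the core into $K$ possibly empty *through routes* and any number of non-empty *short routes*, all starting at the depot. Its *value* is its total length minus the sum of the $z$-coordinates of the last points of the through routes. The last point of an empty route is the depot.

A core solution is *regular* if it has no short routes, each switch is served by two routes that begin either
$$(o_1,p_1)\ \text{ and }\ (o_2,p_4,p_3,p_2),\qquad\text{or}\qquad (o_1,p_1,p_2,p_3)\ \text{ and }\ (o_2,p_4),$$
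and each of these routes then visits one collector and nothing else.

A regular solution leaves each switch from $\{p_1,p_2\}$ or from $\{p_3,p_4\}$, so it defines a setting.

**Lemma 2** *There is a number $Z$, computable to any precision in polynomial time, such that every regular core solution has value at least $Z$ and the following hold.*

(a) *If there is an exact setting, some regular core solution has value at most $Z+2K\eta$.*

(b) *If there is no exact setting, every regular core solution has value at least $Z+4K^2\eta$.*

(c) *Every core solution that is not regular has value at least $Z+h/2$.*

The proof is given in Appendix A.

### The beacons

We must now make $K$ vehicles pass through the core in almost the same direction, although they have unlimited capacity and may stop anywhere. A distant group of customers does not achieve this, since a single vehicle would serve it. We use instead customers at rapidly decreasing distances from the origin, called *beacons*.

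Let $r$ be the least integer for which $\omega=2(2/3)^{r-1}$ is at most $X^{-11}$. Then $r=O(\log K)$ and $\omega\geqslant\frac23X^{-11}$. There are $K$ *chains* of $r$ beacons each. For $1\leqslant i\leqslant K$ and $0\leqslant k<r$, beacon $(i,k)$ has the *angle*
$$(i-1)\omega+2(2/3)^k .$$

List the beacons in lexicographic order as $u_1,\ldots,u_T$, where $T=Kr$, and let $\alpha_t$ be the angle of $u_t$. With $M=X^{24}$ and $R_t=M^{T-t+2}$, place $u_t$ at
$$R_t(\sin\alpha_t,\,0,\,\cos\alpha_t).$$

The nearest beacon of chain $i$ is $(i,r-1)$. Its angle is $i\omega$, so it lies almost straight ahead of the core. As the chain recedes it bends away through more than a right angle. Its far end is therefore useless as a starting point for a more distant chain.

Call a solution of the whole instance *chained* if every beacon $(i,k)$ with $k\geqslant1$ is immediately followed by $(i,k-1)$, and every beacon $(i,0)$ ends a route. Let $S^*$ be obtained from any regular core solution by appending one chain to each route.

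**Lemma 3** *A solution that is not chained costs at least one more than $S^*$, whatever its number of routes.*

**Proof** We use the estimate
$$|u-p|=|u|-p\cdot u/|u|+O(|p|^2/|u|)\qquad(|p|\leqslant|u|/2). \tag{1}$$

Let $S$ be a solution that is not chained. Let $t$ be the least index for which $u_t$ has different successors in $S$ and $S^*$, where 'none' counts as a successor. Put $F=\{u_1,\ldots,u_{t-1}\}$. The arcs leaving members of $F$ are the same in both solutions, and they all end in $F$. Call a member of $F$ *exposed* if none of these arcs enters it.

Call the depot, the core customers and the beacons after $u_t$ *near*. They all lie within $R_t/M$ of the origin. In either solution, $u_t$ is entered from a near point, and each exposed beacon is entered from $u_t$ or from a near point. Each solution has $n$ arcs. By (1), its cost is therefore
$$A+R_t(1+\psi)+O(nR_t/M). \tag{2}$$
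Here $A$ is the length of the arcs within $F$ plus the sum of $R_s$ over the exposed beacons $u_s$, and
$$\psi=\begin{cases}0&\text{if }u_t\text{ has no successor},\\ 1&\text{if its successor is near},\\ -\cos(\alpha_t-\alpha_s)&\text{if its successor is the exposed beacon }u_s.\end{cases}$$

Let $u_t=(i,k)$. The exposed beacons are the nearest beacons of chains $1,\ldots,i-1$, with angles $\omega,\ldots,(i-1)\omega$, together with $(i,k-1)$ if $k\geqslant1$. There are two cases.

- *Case 1:* $k=0$. Then $\psi=0$ in $S^*$. Every exposed angle differs from $\alpha_t$ by between 2 and 3 radians, so $\psi\geqslant0.4$ in $S$.
- *Case 2:* $k\geqslant1$. Put $w=(2/3)^k$, so that $\omega/2\leqslant w\leqslant2/3$. Then $\psi=-\cos w$ in $S^*$. Every other exposed angle differs from $\alpha_t$ by between $2w$ and $\pi$. Hence $\psi$ is larger in $S$ by at least $\min\{\cos w,\ \cos w-\cos2w\}\geqslant w^2$.

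In both cases $\psi$ is larger in $S$ by at least $\omega^2/4\geqslant X^{-22}/9$. Since $n=4K+Kr\leqslant X$, we have $n/M\leqslant X^{-23}$. As $R_t\geqslant X^{48}$, the claim follows from (2). □

### The separation in three dimensions

**Theorem 1** *From a 3-SAT formula with $m$ clauses, one can construct in polynomial time an open instance in $\mathbb R^3$ with $n=O(m\log m)$ customers, together with integers $K=\Theta(m)$ and $B$, such that:*

- *if the formula is satisfiable, there is a solution of cost at most $B$ with exactly $K$ routes, each serving $O(\log n)$ customers;*
- *otherwise every solution, with any number of routes, costs at least $B+1$.*

*The coordinates are integers with $O(n\log n)$ bits.*

**Proof** Take the core and the beacons. Deleting the beacons from a chained solution leaves a core solution, whose through routes are those that entered the $K$ chains. Conversely, every core solution extends to a chained solution.

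Suppose that chain $i$ is entered from the point $p$, and let $R\geqslant M^2$ be the distance of its nearest beacon from the origin. Since $|p|\leqslant2L$, (1) shows that the entering arc has length
$$R-p\cdot(\sin i\omega,0,\cos i\omega)+O(L^2/M^2).$$
The inner product differs from the $z$-coordinate of $p$ by $O(K\omega L)=O(h^2)$. If $p$ is a collector, both quantities are exactly zero. Also $KL^2/M^2=o(\eta)$.

Let $C$ be the total length of the arcs within chains plus the sum of the $K$ distances $R$. The cost of a chained solution is then $C$ plus the value of its core solution, up to an error $O(Kh^2)=o(h)$. The error is only $o(\eta)$ if the core solution is regular.

If the formula is satisfiable, Lemma 2(a) gives a solution of cost at most $C+Z+3K\eta$. It has $K$ routes with at most $r+5$ customers each.

If the formula is not satisfiable, every solution costs at least $C+Z+3K^2\eta$. For chained solutions this follows from Lemma 2(b) and (c), since $K^2\eta=o(h)$. For the others it follows from Lemma 3.

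Finally, multiply all coordinates by $100n/\eta$ and replace each by an integer at distance at most one. Rounding changes the cost of a solution by at most $4n$, whereas the scaled gap exceeds $100n$. A suitable $B$ is obtained by approximating $C+Z$. The coordinates have $O(T\log M)=O(n\log n)$ bits, and the square roots and trigonometric functions can be evaluated to this precision in polynomial time. □

**Corollary 1** *Assume the Satisfiability Hypothesis, and let $d\geqslant3$ and $0<\varepsilon<1$. The open problem in $\mathbb R^d$ cannot be solved in time $2^{O(n^{1-\varepsilon})}$, whether the fleet is fixed or free. Moreover, for each fixed $\kappa\in(0,1)$, the instances with $K=\Theta(n^\kappa)$ vehicles cannot be solved in time $2^{O(K^{1-\varepsilon})}$.*

**Proof** The first claim holds because $(m\log m)^{1-\varepsilon}=O(m^{1-\varepsilon/2})$. For the second, add equally spaced customers on the segment from $u_2$ to $u_1$, before scaling and rounding, until $n=\lceil K^{1/\kappa}\rceil$. Every chained solution can serve them at no extra cost. By the triangle inequality, they cannot lower the optimum over all fleet sizes. □

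The routes in the satisfiable case are short. Theorem 1 therefore also holds for the unit-demand COVRP with any capacity above a constant multiple of $\log n$.

The large coordinates come only from the beacons. They are not needed if the routes must end at prescribed places, as in the model with driver nodes of Aksen *et al* (2007).

**Proposition 1** *Suppose that exactly $K$ routes must run from the depot to a given common terminus in $\mathbb R^3$. Then 3-SAT with $m$ clauses reduces in polynomial time to instances with $O(m)$ customers and polynomially bounded integer coordinates.*

**Proof** Use the core alone, with the terminus at $(0,0,M^2)$. Every solution is a core solution without short routes. By (1), its cost is $KM^2$ plus its value plus $o(\eta)$. Apply Lemma 2, then scale and round as above. □

### Networks of small treewidth

In an instance on a *network*, the depot is a vertex of an undirected graph with positive edge lengths. The other vertices are the customers, and the costs are shortest-path distances. A solution thus gives a set of walks from the depot that together visit every vertex.

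**Theorem 2** *The uncapacitated open problem on networks is W[1]-hard when parameterized by treewidth. This holds for a fixed or a free fleet, and with polynomially bounded integer lengths.*

**Proof** Bin packing with sizes written in unary is W[1]-hard in the number $k$ of bins (Jansen *et al*, 2013). Let the sizes be $a_i$ and the bin capacity be $b$. We may assume that $k\geqslant2$ and, after adding unit items, that $\sum_i a_i=kb$. Apply Lemma 1 to the equations
$$\sum_jx_{ij}=1\quad\text{for each item }i,\qquad \sum_ia_ix_{ij}=b\quad\text{for each bin }j,$$
writing $a_ix_{ij}$ as $a_i$ terms. All the resulting multiplicities are positive.

Put $K=2g$ and $D=5g+1$, and build a network as follows.

- Each switch is a path $o_1,p_1,p_2,p_3,p_4,o_2$ with edge lengths $1,2,1,2,1$.
- Each gate is joined to the depot by an edge of length $D$.
- Each target is a vertex, joined to its ports by edges of length $D$.
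- Target $j$ has $\mu_j$ pendant leaves, attached by edges of length $3D$.

Delete the depot and the $2k$ targets of the bin equations. Apart from isolated leaves, each remaining component belongs to one item. Deleting the two targets of that item's equation leaves components with at most one cycle each. The treewidth is therefore at most $2k+5$.

An exact setting gives $K$ routes of total cost at most $5DK+5g$. They cross the switches as in Definition 2, go to the targets of the selected ports, and end at distinct leaves.

Conversely, take walks of total length at most $5DK+5g$ that visit every vertex. Give the depot, the switch vertices, the targets and the leaves the heights $0,D,2D,5D$, respectively. The length of a walk equals its final height, plus twice its total descent, plus its length inside switches.

If walks end at $e$ distinct leaves, each other leaf forces a descent of $3D$. The total length is then at least $5De+6D(K-e)$. Since $5g<D$, we have $e=K$. For the same reason there are no further non-empty walks and no descents. So there are $K$ walks, each crossing one switch from a gate to a port, and their total length inside switches is at most $5g$.

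Suppose that a switch is crossed by $l\geqslant1$ walks. Their first edges in the switch have total length $l$, and reaching both $p_2$ and $p_3$ takes length at least three more. The resulting bound $l+3$ is strict if $l=1$, because the other gate must also be visited.

These bounds sum to $K+3g=5g$, so all are tight. Hence every switch has $l\geqslant2$, and therefore $l=2$. Tightness also forces the two walks to enter at different gates, and to use only the middle edge and one edge of length two in addition, once each. They thus follow one of the two patterns in Definition 2. Exactly $\mu_j$ walks reach target $j$, so the setting is exact. □

## The separator algorithm

We now prove the bounds in Table 1.

**Theorem 3** *Let the customers lie in $\mathbb R^d$, with Euclidean costs between them and arbitrary depot costs $c_{0i},c_{i0}$. The uncapacitated problem with exactly $K$ routes can be solved in time $2^{O(\sigma\log^2n)}$, where:*

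(a) *$\sigma=n^{1-1/d}+K$ in general;*

(b) *$\sigma=n^{1-1/d}$ if $c_{0i}=c_{i0}$ for all $i$;*

(c) *$\sigma=n^{1/2}$ if $d=2$.*

In (b) and (c), a free fleet is handled by trying every $K$.

The algorithm guesses the edges that cross a separator and recurses. This scheme is taken from the TSP algorithms of Hwang *et al* (1993) and Smith and Wormald (1998). The exchange in the next lemma is a form of patching (see Arora, 1998). Throughout, $S$ is an optimal solution, and its *edges* are those between consecutive customers.

### Length inside a cube

Few (1955) showed that any $w$ points in a cube of side $\ell$ in $\mathbb R^d$ have a tour of length $O(\ell w^{1-1/d})$. By duplicating some edges of this tour, one can change the degree parity at exactly the points of any prescribed even subset. We call the tour together with the duplicates a *patch*. Its length is also $O(\ell w^{1-1/d})$.

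**Lemma 4** *In cases (a) and (b), the edges of $S$ have total length $O(\ell\sigma)$ inside any cube of side $\ell$.*

**Proof** We alter only the routes that have an edge meeting the cube. View each as a curve from its first to its last customer, and delete its parts inside the cube. Let $W$ be the set of ends of the deleted segments, one segment being taken for each edge that meets the cube. Then $|W|\leqslant2n$, and $W$ includes the customers of these routes that lie in the cube.

In case (a), reconnect each route by a straight segment from its first point in the cube to its last. This costs $O(K\ell)$. The pieces now left over have both ends in $W$. Add a patch on $W$ that forms a connected Eulerian graph with them, and insert an Euler tour of this graph into one of the routes.

Now shortcut auxiliary points and repeated visits, retaining the first and last customer of each route. The result is a solution with $K$ routes and the same depot costs. Since $S$ is optimal, the deleted length is at most the added length, which is $O(\ell(n^{1-1/d}+K))$.

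In case (b), add only a patch that restores the original degree parities. If $k$ routes were altered, we obtain a connected graph whose odd vertices are their $2k$ end customers. It decomposes into $k$ trails ending at these customers, which we shortcut as before. The ends may be paired differently, but the depot costs are unchanged because they are symmetric. Only $O(\ell n^{1-1/d})$ has been added. □

The last step fails for open routes, because a trail might join two first customers. This is the configuration that Letchford *et al* (2007) exclude with their balancing inequalities.

### Separators

**Lemma 5** *There is a constant $\theta<1$, depending only on $d$, with the following property. For each $U\subseteq V_c$ with $|U|\geqslant2$, one can list in time $n^{O(\sigma)}$ partitions of $U$ into two parts of size at most $\theta|U|$, such that in one of them only $O(\sigma)$ edges of $S$ join the parts. In case (c), we assume that no three customers are collinear.*

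**Proof** If $|U|\leqslant2\cdot3^d$, split off one customer. Assume that $U$ is larger.

In cases (a) and (b), list all sufficiently balanced partitions induced by axis-parallel boxes. There are $O(n^{2d})$ of them. To see that one is suitable, take a smallest axis-parallel cube containing at least $a=\lceil|U|/(2\cdot3^d)\rceil$ points of $U$, and let $\ell>0$ be its side. For $1\leqslant\lambda\leqslant2$, let $H_\lambda$ be the concentric cube of side $\lambda\ell$.

The cube $H_2$ is covered by $3^d$ cubes of side less than $\ell$. It therefore contains at most $3^d(a-1)<|U|/2$ points of $U$, and every $H_\lambda$ gives a balanced partition. An edge with length $s$ inside $H_2$ meets the boundary of $H_\lambda$ for a set of $\lambda$ of measure at most $2s/\ell$. By Lemma 4 and averaging, some boundary meets only $O(\sigma)$ edges.

In case (c), no two edges of $S$ cross. Indeed, a crossing within a route is removed by reversing a subpath, and a crossing between two routes is removed by exchanging their tails. Either move shortens the solution and preserves the sets of first and last customers.

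Enclose the customers in a triangle and extend the edges of $S$ to a triangulation. A plane triangulation with $N$ vertices and non-negative vertex weights has a simple cycle with $O(\sqrt N)$ vertices whose interior and exterior each carry at most two thirds of the weight (Miller, 1986). Apply this with weight one on $U$ and zero elsewhere. Assign the points of $U$ on the cycle, one at a time, to the currently smaller side.

Both parts then have size at most $2|U|/3$. Every edge of $S$ between them has an end on the cycle, so there are $O(\sqrt n)$ such edges. It suffices to list the balanced partitions obtained in this way from all $n^{O(\sqrt n)}$ simple polygons with $O(\sqrt n)$ of the points as vertices. □

### The recursion

**Proof of Theorem 3** In case (c), first move the customers slightly so that no three are collinear. In all cases, round the costs to rationals. Both steps can be done with polynomially many bits, within the prescribed error.

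A *labelled arc* is an ordered pair of customers together with a label in $\{1,\ldots,n\}$. A set of labelled arcs is *valid at $v$* if at most one enters $v$, at most one leaves $v$, and, when both exist, the entering arc has the smaller label. A set that is valid everywhere has no cycles and so defines a solution. Conversely, $S$ gives such a set when its arcs are labelled by their positions in the routes.

A subproblem consists of a set $U\subseteq V_c$, a set $A$ of labelled arcs with exactly one end in $U$, and an integer $k$. It asks for labelled arcs inside $U$ which, together with $A$, are valid throughout $U$ and leave exactly $k$ customers of $U$ without an entering arc. The cost is the length of the new arcs, plus $c_{0v}$ for each $v\in U$ with no entering arc, plus $c_{v0}$ for each $v\in U$ with no leaving arc. The original problem is $(V_c,\emptyset,K)$, and subproblems with $|U|=1$ are immediate.

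For larger $U$, try every partition from Lemma 5, every set of $O(\sigma)$ labelled arcs between the parts, and every division of $k$. Solve the two resulting subproblems recursively and keep the cheapest feasible combination.

Whatever is returned is feasible. By induction on $|U|$, if $A$ and $k$ agree with $S$, the answer costs no more than the restriction of $S$ to $U$. Each call makes $n^{O(\sigma)}$ recursive calls, and the depth is $O(\log n)$. The running time is therefore $2^{O(\sigma\log^2n)}$. □

### Bounded distance ratios

The last result shows that, with a free fleet, the large coordinates in Theorem 1 cannot be replaced by polynomially bounded ones unless the hypothesis fails.

**Proposition 2** *Every optimal solution of an uncapacitated open instance in $\mathbb R^d$ with a free fleet has $O(\sigma)$ routes, where $\sigma=n^{1-1/d}(1+\log\Delta)^{1/d}$. The instance can therefore be solved in time $2^{O(\sigma\log^2n)}$.*

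**Proof** Consider the routes whose last customers are at a distance in $[R,2R)$ from the depot. Suppose that there are $k\geqslant1$ of them, serving $n'$ customers. Including their depot edges, they have length at least $kR$ inside the cube of side $4R$ centred at the depot.

Delete these parts. Every remaining piece has both ends in the cube. A patch on the at most $2n'$ ends of the deleted segments yields a connected Eulerian graph containing the depot and all $n'$ customers. It can be shortcut to a single route. The patch has length $O(R(n')^{1-1/d})$, so optimality gives $k=O((n')^{1-1/d})$.

The routes fall into at most $1+\log_2\Delta$ such classes, with disjoint sets of customers. Summing and using concavity gives the bound on the number of routes. Apply Theorem 3(a) for each $K$ up to this bound. □

## Conclusion

Under the Satisfiability Hypothesis, omitting the return trips changes the exponent of uncapacitated routing in $\mathbb R^3$ from at most $n^{2/3+o(1)}$ to $n^{1-o(1)}$. This gives a quantitative form to the remark of Letchford *et al* (2007) that the open problem cannot be transformed into the closed one. For uncapacitated instances in $\mathbb R^3$, no polynomial-time transformation can manage with $O(n^{3/2-\varepsilon})$ customers. On networks, the same omission turns a problem that is fixed-parameter tractable in the treewidth into a W[1]-hard one.

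These results do not conflict with their computational findings, which concern planar instances with small fleets and binding capacities. It remains open whether the two problems can be separated when capacities bind. It would also be interesting to know whether the logarithmic factor in Theorem 1 can be removed, and whether the planar open problem can be solved in time $2^{O(\sqrt n)}$.

## Appendix A

To prove Lemma 2, we need two estimates. Put $\rho(y)=\sqrt{L^2+y^2}$ and $\gamma=2(L-h)\sin(1/L)$.

**Lemma 6** *If port $p$ has target $j$, then for every collector $q=(0,y,0)$,*
$$\tfrac14\eta(y-y_j)^2\ \leqslant\ |p-q|-(\rho(y)-h)\ \leqslant\ \eta(y-y_j)^2. \tag{A.1}$$
*In every switch,*
$$|p_1-p_2|,\ |p_3-p_4|\in[\gamma,\gamma+2\eta]. \tag{A.2}$$

**Proof** Before it is moved, $p$ is at distance $\rho=\rho(y)$ from $q$. It moves in a direction that makes the angle
$$\varphi=|\arctan(y/L)-\arctan(y_j/L)|=(1+o(1))|y-y_j|/L$$
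with the direction to $q$. The cosine rule gives $|p-q|^2=(\rho-h)^2+4h\rho\sin^2(\varphi/2)$. Hence
$$|p-q|-(\rho-h)=\frac{4h\rho\sin^2(\varphi/2)}{|p-q|+\rho-h}=\bigl(\tfrac12+o(1)\bigr)\eta(y-y_j)^2,$$
which proves (A.1).

For (A.2), use cylindrical coordinates about the $y$-axis. A port with position $x$ and target $j$ has angle $x/L$, radius $L-h\cos\beta$ and axial coordinate $h\sin\beta$, where $0\leqslant\beta=\arctan(y_j/L)\leqslant X/L$.

The two ports in question have angles differing by $2/L$. If their radii are $s,s'$ and their parameters are $\beta,\beta'$, their squared distance is
$$4ss'\sin^2(1/L)+4h^2\sin^2\bigl((\beta-\beta')/2\bigr).$$
The second term is at most $h^2X^2/L^2=\eta$. Both radii lie between $L-h$ and $L-h+\eta X^2/2$. The square root of the first term therefore lies between $\gamma$ and $\gamma+\eta X^2/L\leqslant\gamma+\eta$. Since $\gamma\geqslant1$, (A.2) follows. □

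**Proof of Lemma 2** In each switch, a regular solution uses the two edges from the depot to the gates and the edges $o_1p_1$, $p_2p_3$ and $o_2p_4$. Let $Z_0$ be the total length of these edges over all switches, and put
$$Z=Z_0+g\gamma+\sum_{\text{collectors }(0,y,0)}(\rho(y)-h).$$

The other edges of a regular solution are one of $p_1p_2$ and $p_3p_4$ in each switch, and one edge from a port to each collector. All its routes end at $z=0$. By Lemma 6, its value lies between $Z$ and $Z+K\eta+K\eta X^2$.

Given an exact setting, send the selected ports to distinct collectors of their own targets. Then $|y-y_j|\leqslant1$ in each use of (A.1), so the value is at most $Z+2g\eta+K\eta=Z+2K\eta$. This proves (a).

If there is no exact setting, every regular solution sends some port to a collector of another target. There $|y-y_j|\geqslant4K$, and (A.1) proves (b).

For (c), we *flatten* the core. Move a gate with position $x$ to $(x,0,-L)$, and a port with position $x$ to $(x,0,-L+h)$. Each point moves by $O(X^2/L)=O(h^2)$. A core solution has $4K$ arcs, so its value changes by $O(Kh^2)=o(h)$.

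In the flattened core, define the *excess* of an arc to be its length minus the increase in $z$ along it. Excesses are non-negative. A through route contributes $2L$ plus its total excess to the value, and a short route contributes at least $L$.

In a regular solution, an arc that leaves the depot or enters a collector has excess $O(h^2)$. The arcs within each switch have total excess $5-2h+O(h^2)$. Comparing with the range of regular values found above gives
$$Z=2KL+5g-Kh+o(h).$$
It therefore suffices to show that a core solution is regular whenever its flattened value is less than
$$2KL+5g-Kh+\tfrac34h. \tag{A.3}$$

Such a solution has no short route. It also has no arc from a collector to a switch, since that arc would have excess at least $2(L-h)$. Each route thus consists of a block of switch customers followed by a block of collectors, either of which may be empty.

Let $\lambda$ be the total $x$-distance travelled within switch blocks plus the total $y$-distance travelled within collector blocks. This is an integer. Let $\nu\leqslant K$ be the number of switch blocks that begin at a gate and end at a port. The total excess is at least $\lambda-\nu h$.

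Between consecutive positions there are $g-1$ gaps of length three, $2g$ gaps of length two and $3g$ gaps of length one. At most $K$ blocks cover all the positions, so at most $K-1=2g-1$ gaps are never crossed. The crossed gaps therefore have total length at least $5g$. Equality requires the uncrossed gaps to be all those of length three and exactly $g$ of those of length two.

Hence $\lambda\geqslant5g$, and (A.3) forces $\lambda=5g$ and $\nu=K$. No distance is then travelled between collectors, so each of the $K$ routes has exactly one of the $K$ collectors.

The $K-1$ uncrossed gaps divide the positions into $K$ runs. Each run is one block, and it is traversed monotonically because each of its gaps is crossed only once. Since $\nu=K$, each run leads from a gate to a port. So no run is an entire switch, and every switch has an uncrossed gap of length two. There are only $g$ such gaps, so every switch has exactly one. The solution is therefore regular. □
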